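# Exact and Damped SMO for Kernel Logistic Regression: Sharp Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keerthi, Duan, Shevade and Poo gave a Sequential Minimal Optimization algorithm for kernel logistic regression, with an asymptotic convergence theorem. This paper determines how fast the algorithm converges. Let $m$ be the number of examples, and let $\kappa$ be the regularization parameter times the squared diameter of the data in feature space. The algorithm converges linearly from every starting point. For fixed $\kappa$, its worst-case number of iterations per digit of accuracy is $\exp(\sqrt{\omega\kappa m}+O(\log m))$, where $\omega=0.2784\ldots$. The exponential cost is caused by the exact line search. With the same rule for choosing variables and a shorter step, given in closed form, $O(m+\kappa m^2)$ iterations per digit suffice. For large $\kappa$, this order cannot be improved for reducing the violation by a fixed factor.

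**Keywords:** logistic regression, kernel methods, SMO algorithm, iteration complexity, under-relaxation

## 1. Introduction

Kernel logistic regression (kLOGREG) is a classification method that provides class probabilities. Given examples $(x_k,y_k)$, $k=1,\dots,m$, with $y_k=\pm1$, and a kernel $K(x,\hat x)=\varphi(x)\cdot\varphi(\hat x)$, it solves

$$\min_{w,b}\ \tfrac12\|w\|^2+C\sum_k\log\bigl(1+e^{-y_k(w\cdot\varphi(x_k)-b)}\bigr).\tag{1.1}$$

We assume that both classes occur. Our bounds are expressed in terms of $m$ and

$$\kappa=C\max_{k,l}\|\varphi(x_k)-\varphi(x_l)\|^2.\tag{1.2}$$

For a Gaussian kernel, $\kappa\le2C$.

Building on Jaakkola and Haussler (1999) and Platt (1998), Keerthi et al. (2005) solve the dual of (1.1) by Sequential Minimal Optimization (SMO). Each iteration minimizes exactly over the *maximal violating pair* of variables. Their Theorem 1 states that the iterates have limit points and that these solve the dual. It gives no rate.

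Later work has supplied guarantees for related methods. Consolo et al. (2025) prove convergence of a second-order SMO algorithm for a variant of kLOGREG with auxiliary bounds. Chen et al. (2006) prove eventual linear convergence of SMO for nondegenerate support vector machines. Tseng and Yun (2009) and Lee and Yun (2026) obtain linear rates with other selection rules. When $b$ is omitted, linear rates are known for cyclic and random dual coordinate descent (Yu et al., 2011; Shalev-Shwartz & Zhang, 2013).

The closest result is Theorem 2.3 of Ramesh et al. (2023). It gives a linear rate for the maximal violating pair in terms of a Lipschitz constant of the gradient. The kLOGREG dual has no global Lipschitz constant, and its curvature at the solution can be exponential in $\sqrt{\kappa m}$. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known for this selection rule on this problem.

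We study steps that leave a fraction $\theta$ of the violation of the chosen pair. The original algorithm has $\theta=0$. For fixed $\kappa$ and small $\theta$, we show that the worst-case number of iterations per digit is

$$\min\bigl\{1/\theta,\ e^{\sqrt{\omega\kappa m}}\bigr\},\qquad \omega=\max_x\frac{x}{1+e^x}=0.2784\ldots,\tag{1.3}$$

up to factors polynomial in $m$. A constant $\theta>0$ therefore gives an exponential improvement. The proof does not bound the progress of individual iterations, which can still be exponentially small. It shows instead that $m$ consecutive iterations cannot all be ineffective.

Sections 2 and 3 describe the dual and its optimality conditions. Section 4 contains the algorithm and the convergence theorems, and Section 5 gives the closed-form step. Lower bounds are proved in Section 6. Section 7 concludes and treats the problem without $b$.

## 2. Dual formulation

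The dual of (1.1), as derived by Keerthi et al. (2005), minimizes

$$\tfrac12\Bigl\|\sum_k\alpha_ky_k\varphi(x_k)\Bigr\|^2+C\sum_kG(\alpha_k/C),\qquad G(p)=p\log p+(1-p)\log(1-p),$$

subject to $\sum_k\alpha_ky_k=0$ and $0<\alpha_k<C$. To remove $C$ and the signs, put

$$\bar y_k=\frac{1-y_k}2,\qquad p_k=\bar y_k+\frac{y_k\alpha_k}C,\qquad z_k=\sqrt C\,\varphi(x_k),\qquad v=\sum_k(p_k-\bar y_k)z_k .$$

Then $\kappa=\max\|z_k-z_l\|^2$. After division by $C$, the dual becomes

$$\min_{p\in A}f(p)=\tfrac12\|v\|^2+\sum_kG(p_k),\qquad A=\Bigl\{p\in(0,1)^m:\sum_kp_k=\sum_k\bar y_k\Bigr\}.\tag{2.1}$$

Since both classes occur,

$$\max_kp_k\ge1/m\quad\text{and}\quad\max_k(1-p_k)\ge1/m\qquad\text{for all }p\in A.\tag{2.2}$$

The function $f$ is continuous and strictly convex on the closure of $A$. Its derivative at a boundary point, in the direction of a point of $A$, is $-\infty$. Hence (2.1) has a unique solution $p^*\in A$.

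Write $\sigma(s)=1/(1+e^{-s})$, $s_k=G'(p_k)$ and $q_k=p_k(1-p_k)$. Thus $p_k=\sigma(s_k)$ and $G''(p_k)=1/q_k\ge4$. Both $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz, so

$$e^{-|x|}\le\frac{\sigma(s+x)}{\sigma(s)}\le e^{|x|},\qquad e^{-|x|}\le\frac{\sigma'(s+x)}{\sigma'(s)}\le e^{|x|}.\tag{2.3}$$

## 3. Optimality conditions for the dual

Define

$$F_k=v\cdot z_k,\qquad H_k=\frac{\partial f}{\partial p_k}=F_k+s_k,\qquad \Delta=\max_kH_k-\min_kH_k.\tag{3.1}$$

These $F_k$ and $H_k$ equal those of Keerthi et al., and the *violation* $\Delta$ is their $b_{\rm up}-b_{\rm low}$. A point of $A$ is optimal exactly when $\Delta=0$. The common value of the $H_k$ is then the threshold $b$. The stopping test is $\Delta\le2\tau$.

**Lemma 1.** *The following hold.*

1. $f(p)-f(p^*)\le m\min\{\Delta^2/32,\ \Delta/2\}$ *for every* $p\in A$.
2. $q_k^*\ge e^{-\sqrt{\omega\kappa m}}/(2m)$ *for every* $k$.

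**Proof:** Let $c$ be the midpoint of the range of the $H_k$, and let $u=p^*-p$. Since $\sum u_k=0$ and $G''\ge4$,

$$f(p^*)-f(p)\ge\sum_k\bigl[(H_k-c)u_k+2u_k^2\bigr].$$

Here $|H_k-c|\le\Delta/2$ and $|u_k|\le1$. Each term is therefore at least $-\Delta^2/32$ and at least $-\Delta/2$. This proves part 1.

At the solution put $a_k=y_k(F_k-b)$. From $s_k^*=b-F_k$ we get $p_k^*-\bar y_k=y_k\sigma(-a_k)$. Hence

$$\|v^*\|^2=\sum_k(p_k^*-\bar y_k)(F_k-b)=\sum_ka_k\sigma(-a_k)\le\omega m .$$

It follows that $|s_k^*-s_l^*|=|v^*\cdot(z_k-z_l)|\le\sqrt{\omega\kappa m}$. By (2.2) and (2.3), both $p_k^*$ and $1-p_k^*$ are at least $e^{-\sqrt{\omega\kappa m}}/m$. One of them is at least $1/2$, which proves part 2. □

## 4. Exact and damped SMO algorithms for kLOGREG

A step of length $t$ on the ordered pair $(i,j)$ replaces $p_i$ by $p_i-t$ and $p_j$ by $p_j+t$. Let $\psi(t)$ be the resulting value of $H_i-H_j$. Along the step,

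$$\frac{df}{dt}=-\psi,\qquad-\psi'=\eta+\frac1{q_i}+\frac1{q_j},\qquad\eta=\|z_i-z_j\|^2.\tag{4.1}$$

The function $\psi$ decreases strictly and tends to $-\infty$ as the point approaches the boundary of $A$. The following algorithm is therefore well defined.

**SMO algorithm with residuals $\theta_r$.**

1. Take $p^0\in A$ and $r=0$.
2. Let $\Delta_r$ be the violation at $p^r$, and stop if it is zero. Otherwise take any $i\in\arg\max_kH_k$ and $j\in\arg\min_kH_k$.
3. Obtain $p^{r+1}$ by a step on $(i,j)$ whose length $t_r$ satisfies
$$\psi(t_r)=\theta_r\Delta_r\quad\text{for some }\theta_r\in[0,3/4].\tag{4.2}$$
4. Increase $r$ by one and return to step 2.

A *run* is any sequence generated in this way. If it stops, we extend it by steps of length zero. The choice $\theta_r\equiv0$ is the algorithm of Keerthi et al., which we call *exact SMO*. Condition (4.2) is a form of the classical Curry–Altman step rule (Ortega & Rheinboldt, 1970).

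For a run, define

$$N(\tau)=\min\{r:\Delta_r\le2\tau\},\qquad\Gamma=\limsup_{\tau\to0}\frac{N(\tau)}{\log(1/\tau)} .$$

Also write $D_r=f(p^r)-f(p^*)$ and $T_r=\sum_{\nu\ge r}t_\nu$. We begin with the effect of one step.

**Lemma 2.** *The following hold for a step on $(i,j)$ at iteration $r$.*

1. $D_r-D_{r+1}\ge t_r\Delta_r/(2+\Delta_r)$.
2. *If $0<L_1\le-\psi'\le L_2$ on $[0,t_r]$, then $\Delta_r/(4L_2)\le t_r\le\Delta_r/L_1$ and $D_r-D_{r+1}\ge L_1t_r^2/2$.*
3. *Let $d_k=t_r(z_j-z_i)\cdot z_k$, so that $|d_k-d_l|\le\kappa t_r$. Then $H_k^{r+1}=H_k^r+d_k$ for $k\ne i,j$, and*
$$H_j^r+d_j\le H_j^{r+1}\le H_i^{r+1}\le H_i^r+d_i .$$
*In particular, $\Delta_{r+1}\le\Delta_r+\kappa t_r$.*

**Proof:** From (4.1), $|\psi''|\le q_i^{-2}+q_j^{-2}\le(\psi')^2$. Thus $\mu(x)=-1/\psi'(\psi^{-1}(x))$ satisfies $|(\log\mu)'|\le1$ on $[0,\Delta_r]$. The substitution $x=\psi(t)$ gives

$$t_r=\int_{\theta_r\Delta_r}^{\Delta_r}\mu(x)\,dx,\qquad D_r-D_{r+1}=\int_{\theta_r\Delta_r}^{\Delta_r}x\mu(x)\,dx .$$

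The functions $x$ and $e^x\mu(x)\mathbf 1\{x\ge\theta_r\Delta_r\}$ are both nondecreasing. Chebyshev's integral inequality for the measure $e^{-x}dx$ on $[0,\Delta_r]$ yields

$$\frac{D_r-D_{r+1}}{t_r}\ge\frac{\int_0^{\Delta_r}xe^{-x}dx}{\int_0^{\Delta_r}e^{-x}dx}=1-\frac{\Delta_r}{e^{\Delta_r}-1}\ge\frac{\Delta_r}{2+\Delta_r}.$$

Part 2 follows from $\Delta_r/4\le\psi(0)-\psi(t_r)\le\Delta_r$ and $\psi(t)\ge L_1(t_r-t)$. For part 3, each $F_k$ changes by $d_k$, while $s_i$ decreases, $s_j$ increases, and $\psi(t_r)\ge0$. □

The next lemma bounds the remaining length of a run. The summation in its proof is the usual Łojasiewicz argument (see Absil et al., 2005). Part 1 of Lemma 2 lets us use it without an upper bound on the curvature.

**Lemma 3.** *For every run and all $\nu\ge r$,*

$$T_r\le m\Delta_r,\qquad\Delta_\nu\le(1+\kappa m)\Delta_r.\tag{4.3}$$

**Proof:** Lemma 1 gives $\Delta_\nu\ge\sqrt{32D_\nu/m}$. By Lemma 2, every nonzero step satisfies

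$$t_\nu\le(D_\nu-D_{\nu+1})\Bigl(1+\frac2{\Delta_\nu}\Bigr)\le D_\nu-D_{\nu+1}+\sqrt{m/2}\,\bigl(\sqrt{D_\nu}-\sqrt{D_{\nu+1}}\bigr).$$

Summing and applying Lemma 1 again, we obtain $T_r\le D_r+\sqrt{mD_r/2}\le m\Delta_r/2+m\Delta_r/8$. The second claim follows from $\Delta_\nu\le\Delta_r+\kappa T_r$. □

*Remark 1.* Keerthi et al. (2005, Remark 3) keep the iterates away from the boundary by asserting that $f$ tends to infinity there. In fact $-\log2\le G\le0$, so $f$ is bounded. The next lemma supplies the missing argument, with an explicit bound.

**Lemma 4.** *Let*

$$\rho=\sqrt{2\kappa\,(f(p^0)+m\log2)},\qquad \underline q=\tfrac12\min\Bigl\{\min_kq_k^0,\ \frac{e^{-2\rho}}{2m}\Bigr\}.$$

*Then $q_k\ge\underline q$ for all $k$, at every iterate and along every step.*

**Proof:** Since $f$ decreases and $G\ge-\log2$, every iterate satisfies $|F_k-F_l|\le\sqrt\kappa\|v\|\le\rho$. By (2.3), $H_k\ge H_l$ then implies $p_k\ge e^{-\rho}p_l$.

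Consider a step on $(i,j)$. Before it, $H_i$ is maximal, so (2.2) gives $p_i^r\ge e^{-\rho}/m$. After it, $H_i\ge H_j$, so

$$p_i^r\le p_i^{r+1}+p_j^{r+1}\le2e^\rho p_i^{r+1}.$$

The only coordinate that decreases thus ends at a value of at least $e^{-2\rho}/(2m)$. Symmetrically, $1-p_j^{r+1}\ge e^{-2\rho}/(2m)$. The claim follows by induction, since $q_k\le\min\{p_k,1-p_k\}\le2q_k$. □

**Theorem 1.** *The following hold for every run, and in particular for exact SMO.*

1. *With $Q=4m(\kappa+2/\underline q)$, for all $r\ge0$,*
$$\|p^r-p^*\|_\infty\le m\Delta_0(1-1/Q)^r,\qquad\Delta_r\le Q\Delta_0(1-1/Q)^r .$$
2. $\Gamma\le4m\bigl(\kappa+2/\min_kq_k^*\bigr)\le4m\bigl(\kappa+4m\,e^{\sqrt{\omega\kappa m}}\bigr)$.

**Proof:** By Lemma 4, $-\psi'\le\kappa+2/\underline q$ along every step. Lemmas 2 and 3 give $t_r\ge m\Delta_r/Q\ge T_r/Q$. Hence $T_r\le m\Delta_0(1-1/Q)^r$ and $\Delta_r\le QT_r/m$.

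The iterates therefore converge, and their limit is within $T_r$ of $p^r$ in each coordinate. The limit lies in $A$ by Lemma 4 and has zero violation, so it is $p^*$. This proves part 1.

For part 2, repeat the argument from a late iterate. There $\underline q$ can be replaced by any positive number below $\min_kq_k^*$. Then apply Lemma 1. □

Once Lemma 4 is available, a linear rate also follows from the argument of Ramesh et al. (2023). Such a rate depends on the largest curvature, and Section 6 shows that this is unavoidable for exact SMO.

A positive residual removes the dependence. The reason is that a damped step cannot leave both updated values $H_i$ and $H_j$ near the ends of the current range. To use this, define

$$\Psi_r=\Delta_r+2\kappa T_r .$$

Lemmas 2 and 3 give

$$\Psi_{r+1}\le\Psi_r-\kappa t_r,\qquad\Delta_r\le\Psi_r\le(1+2\kappa m)\Delta_r.\tag{4.4}$$

**Lemma 5.** *Let $0<\theta\le1/4$, and suppose that every residual lies in $[\theta,3/4]$. Then, for every $r$,*

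$$\Psi_{r+m}\le\Psi_r-\frac\theta8\Delta_r .$$

**Proof:** Put $\gamma=\theta/8\le1/32$. We may assume $\Delta_r>0$. By (4.4), the claim holds if $\kappa(T_r-T_{r+m})\ge\gamma\Delta_r$. Since $T$ and $\Psi$ are nonincreasing, it also holds if $\Delta_\nu\le(1-\gamma)\Delta_r$ for some $r\le\nu\le r+m$. Suppose that neither happens.

Normalize the values as $u_k^\nu=(H_k^\nu-c_\nu)/\Delta_r$. Here $c_r=\min_kH_k^r$, and $c_{\nu+1}-c_\nu$ is the number $d_1$ of Lemma 2 for step $\nu$. Initially all $u_k$ lie in $[0,1]$.

At step $\nu$, an unselected $u_k$ moves by at most $\kappa t_\nu/\Delta_r$. By Lemma 2, each end of the range moves outward by at most the same amount. These amounts sum to less than $\gamma$ over the $m$ steps. Hence all $u_k$ stay in $[-\gamma,1+\gamma]$.

The range always has length greater than $1-\gamma$. So each selected pair satisfies

$$u_i>1-2\gamma,\qquad u_j<2\gamma\tag{4.5}$$

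before its step. After the step, (4.2) gives

$$4\gamma<\theta(1-\gamma)\le u_i-u_j\le\tfrac34(1+2\gamma)<1-6\gamma .$$

Two points of $[-\gamma,3\gamma]\cup[1-3\gamma,1+\gamma]$ are at distance at most $4\gamma$ or at least $1-6\gamma$. Therefore one of $u_i,u_j$ lands in $(3\gamma,1-3\gamma)$. While unselected it remains in $(2\gamma,1-2\gamma)$, so by (4.5) it is not selected again during these $m$ steps.

Each step thus confines a new index to $(2\gamma,1-2\gamma)$. After $m$ steps all indices are confined, which contradicts $\Delta_{r+m}>(1-\gamma)\Delta_r$. □

**Theorem 2.** *Let $0<\theta\le1/4$, and suppose that every residual lies in $[\theta,3/4]$. The following hold for every training set, starting point and choice among ties.*

1. *For all $r\ge0$,*
$$\Delta_r\le(1+2\kappa m)\Delta_0\Bigl(1-\frac{\theta}{8(1+2\kappa m)}\Bigr)^{\lfloor r/m\rfloor}.$$
*Moreover, $\|p^r-p^*\|_\infty\le m\Delta_r$ and $D_r\le m\Delta_r^2/32$.*
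2. *For $0<2\tau<\Delta_0$,*
$$N(\tau)\le\frac{16\,m(1+2\kappa m)}{\theta}\Bigl\lceil\log_2\frac{\Delta_0}{2\tau}\Bigr\rceil .$$

**Proof:** The bound on $\Delta_r$ follows from Lemma 5 and (4.4). The other claims of part 1 follow from Lemmas 1 and 3 and the convergence of $p^r$ to $p^*$.

For part 2, fix $r$ with $\Delta_r>0$, and let $n$ be the least positive integer with $\Delta_{r+nm}\le\Delta_r/2$. By Lemma 5, each of the first $n$ blocks of $m$ steps lowers $\Psi$ by at least $\theta\Delta_r/16$. By (4.4), $n\le16(1+2\kappa m)/\theta$. Repeating this halving proves the claim. □

## 5. Practical aspects

A suitable step can be found without solving an equation. For the maximal violating pair, take

$$t_r=\min\Bigl\{p_i-\sigma\bigl(s_i-\tfrac{\Delta_r}4\bigr),\ \ \sigma\bigl(s_j+\tfrac{\Delta_r}4\bigr)-p_j,\ \ \frac{\Delta_r}{4\eta}\Bigr\},\tag{5.1}$$

omitting the last entry if $\eta=0$. In the original variables, $\alpha_i$ changes by $-Cy_it_r$ and $\alpha_j$ by $Cy_jt_r$.

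**Corollary 1.** *With the step (5.1), and for $0<2\tau<\Delta_0$,*

$$N(\tau)\le64\,m(1+2\kappa m)\bigl\lceil\log_2\bigl(\Delta_0/(2\tau)\bigr)\bigr\rceil .$$

**Proof:** The difference $\Delta_r-\psi(t)$ is the sum of the decrease in $s_i$, the increase in $s_j$, and $\eta t$. At the step (5.1), each of these lies in $[0,\Delta_r/4]$ and at least one equals $\Delta_r/4$. Thus $\theta_r\in[1/4,3/4]$, and Theorem 2 applies. □

Formula (5.1) replaces the inner Newton iterations of exact SMO. The $H_k$ can be cached as in Keerthi et al. (2005), so an iteration costs two kernel columns and $O(m)$ further operations.

Those authors start from $\alpha_k=C/m_\pm$, where $m_\pm\ge2$ is the size of the class of example $k$. We call this the *standard start*. There $v$ is the difference of the two class means of the $z_k$, so $\|v\|\le\sqrt\kappa$. Also $|s_k|\le\log m$. Hence $\Delta_0\le\kappa+2\log m$, and the bound of Corollary 1 depends only on $m$, $\kappa$ and $\tau$.

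All our results assume exact arithmetic. We do not analyze the floating-point safeguard by which Keerthi et al. set aside variables near the boundary.

## 6. Worst-case examples

Call an index *light* if $q_k$ is very small. A tiny step then changes $H_k$ substantially. Exact SMO is slow when light indices travel back and forth between the two ends of the range of $H$. These steps resemble the truncated "bad steps" of bound-constrained problems (Karimireddy et al., 2019). Ramesh et al. (2023, Section 3.1) point out that bad steps are hard to count under an equality constraint.

All the training sets constructed below use $C=1$. The first is a small one that uses the standard start.

*Example 1.* Take the linear kernel and inputs $(L,2,-1,0)$ with labels $(1,1,-1,-1)$, where $L\ge20$. Run exact SMO from the standard start $p_k=1/2$, breaking ties in favor of the smallest index. Then $\Delta_r>2$ for all $r\le e^{L/2}/50$.

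To see this, put $X=p_4-1/2$. As long as $p_2=1/2$,

$$1-p_3=p_1+X,\qquad v=1+Lp_1+(1-p_3),\qquad H=(s_1+Lv,\ 2v,\ s_3-v,\ s_4).$$

If also $0\le X\le0.01$ and $p_1\le e^{-L/2}$, then $H_3>3$, $2<H_2<2.1$ and $0\le H_4<0.05$.

The first step is on $(1,3)$. After any step on these two indices, $s_3-s_1=(L+1)v\ge L$. Since $X\ge0$ gives $s_1\le-s_3$, we obtain $p_1\le e^{-L/2}$. Indices 1 and 3 now tie at the top, so the next pair is $(1,4)$. This step lowers $p_1$, raises $X$ by less than $e^{-L/2}$, and leaves 1 and 4 tied at the bottom. The next pair is $(3,1)$. The pattern repeats while $X\le0.01$, and $X\le re^{-L/2}/2$ at iteration $r$. This proves the claim.

With three light indices, the same behavior can continue forever without any tie in the selection.

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Suppose that*

$$z_1=z_2=z_3,\qquad z_4=z_5,\qquad p_1^*=\varepsilon,\qquad p_4^*=\tfrac12,\qquad(1+\kappa)^2\varepsilon\le c_0 .$$

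*Then there is a starting point with $\Delta_0\le2$ from which every run with all $\theta_r\le\varepsilon/5$ has a unique maximal violating pair at each iteration and satisfies $\Delta_r\ge(1-11\varepsilon)^r$. In particular,*

$$N(\tau)\ge\frac1{12\varepsilon}\log\frac1{2\tau}\qquad(0<\tau<1/2).$$

**Proof:** Equal feature vectors have equal optimal values of $p_k$, so $p_2^*=p_3^*=\varepsilon$ and $p_5^*=1/2$. Put $\eta=\|z_1-z_4\|^2>0$, $B=1+\kappa$ and $s^*=G'(\varepsilon)$. All constants in $O(\cdot)$ below are absolute, and $c_0$ is chosen small relative to them.

We consider points of $A$ with $p_k=p_k^*$ for $k>5$. Put

$$P=p_1+p_2+p_3-3\varepsilon=1-p_4-p_5,\qquad u_k=H_k-F_4 .$$

All $u_k$ vanish at the solution, and $v-v^*=P(z_1-z_4)$. Therefore

$$u_4=s_4,\qquad u_5=s_5,\qquad u_l=s_l-s^*+\eta P\ \ (l\le3),\qquad|u_k|\le\kappa|P|\ \ (k>5).\tag{6.1}$$

Let $g=s_4-s_5$ and $\lambda=\sigma(s^*+g/2)-\sigma(s^*-g/2)$. For $0<g\le1$, (2.3) gives $\varepsilon g/2\le\lambda\le2\varepsilon g$.

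*The invariant.* For an ordering $(l_1,l_2,l_3)$ of $1,2,3$, define three offsets in one of two ways:

$$\begin{aligned}\text{type I:}\quad&(a_1,a_2,a_3)=(u_5-u_{l_1},\ u_{l_2}-u_5,\ u_4-u_{l_3}),\\ \text{type II:}\quad&(a_1,a_2,a_3)=(u_{l_1}-u_4,\ u_4-u_{l_2},\ u_{l_3}-u_5).\end{aligned}$$

Call the point *trapped* if $0<g\le1$ and, for some ordering and type,

$$0<a_1\le(\eta+6)\lambda,\qquad0\le a_2\le\lambda,\qquad0<a_3\le(\eta+2)\lambda.\tag{6.2}$$

*A trapped point with $g=1$ exists.* For real $c$, set $s_4=c+1/2$, $s_5=c-1/2$ and $P=1-\sigma(s_4)-\sigma(s_5)$. Prescribe type I offsets $(\lambda,0,\lambda)$, and define $s_1,s_2,s_3$ by (6.1). The continuous function $\sum_{l\le3}\sigma(s_l)-3\varepsilon-P$ is negative as $c\to-\infty$ and positive as $c\to\infty$. A zero gives the required point of $A$, which we take as $p^0$.

*The pair selected at a trapped point.* By (6.2), $s_5-g/2\le u_l\le s_4+g/2$ for $l\le3$. If $P\ge0$, then $s_4+s_5\le0$, so $s_4\le g/2$, and (6.1) gives $s_l-s^*\le g$. If $P\le0$, we similarly get $s_l-s^*\ge-g$. In either case (2.3) gives $|P|\le6\varepsilon g$.

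Since $p_4+p_5$ is close to 1 and $g\le1$, we have $|s_4|,|s_5|\le2$. The identity $\sigma(s_4)-\sigma(-s_5)=-P$ then gives

$$s_4=g/2+O(\varepsilon g),\qquad s_5=-g/2+O(\varepsilon g).\tag{6.3}$$

By (6.1), each $u_k$ with $k>5$ lies strictly between $u_5$ and $u_4$. By (6.2), the unique maximal violating pair is $(4,l_1)$ in type I and $(l_1,5)$ in type II. In both cases $\Delta=g+a_1\in[g,2g]$.

*The step length.* The value $s_{l_1}$ starts within $O(g)$ of $s^*$ and changes by at most $\Delta\le2g$. Hence $t=O(\varepsilon g)$. The selected one of $s_4,s_5$ moves toward the other by $\xi t$. Here $4\le\xi\le5$, because $G''=2+2\cosh s$ and $|s|\le0.6$ along the step.

In type I, (6.1)–(6.3) show that $s_{l_1}-s^*=-g/2+O(B\varepsilon g)$ before the step. After it,

$$s_{l_1}^{\rm new}-s^*=s_4-\xi t-\theta_r\Delta-\eta(P+t)=g/2+O(B\varepsilon g).$$

In type II, the same calculation shows that $s_{l_1}-s^*$ moves from $g/2+O(B\varepsilon g)$ to $-g/2+O(B\varepsilon g)$. Since $\sigma'=O(\varepsilon)$ in this region, both types give

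$$t=\lambda\bigl(1+O(B\varepsilon)\bigr),\qquad g^{\rm new}=g-\xi t,\qquad\lambda^{\rm new}=\lambda\bigl(1+O(\varepsilon)\bigr).\tag{6.4}$$

*The new point is trapped.* The values $u_{l_2}$ and $u_{l_3}$ change by $\eta t$ in type I and by $-\eta t$ in type II. For the opposite type and the ordering $(l_3,l_1,l_2)$, the new offsets are therefore

$$a_1^{\rm new}=(\eta+\xi)t-a_3,\qquad a_2^{\rm new}=\theta_r\Delta,\qquad a_3^{\rm new}=a_2+\eta t .$$

By (6.2), (6.4) and $B^2\varepsilon\le c_0$,

$$\begin{gathered}0<(\eta+4)t-(\eta+2)\lambda\le a_1^{\rm new}\le(\eta+5)t\le(\eta+6)\lambda^{\rm new},\\ 0\le a_2^{\rm new}\le\tfrac45\lambda\le\lambda^{\rm new},\qquad0<a_3^{\rm new}\le\lambda+\eta t\le(\eta+2)\lambda^{\rm new}.\end{gathered}$$

Also $g>g^{\rm new}\ge g-5t\ge(1-11\varepsilon)g$. By induction every iterate is trapped, and $\Delta_r\ge g_r\ge(1-11\varepsilon)^r$. □

**Theorem 3.** *There are absolute constants $M_0$ and $n_0$ such that the following hold for all $0<\tau<1/2$.*

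1. *For every $m\ge7$ and $M\ge M_0$, there is a training set of $m$ points on the real line, with the linear kernel and $\kappa\le(M+2)^2/(\omega(m-6))$, and a starting point from which every run with all $\theta_r\le e^{-M}/10$ has*
$$N(\tau)\ge\frac{e^M}{12}\log\frac1{2\tau}.$$
2. *For every $n\ge n_0$, there is a training set of $2n+8$ points in $[-1,1]$, with the kernel $e^{-(x-\hat x)^2/2}$, and a starting point from which exact SMO has*
$$N(\tau)\ge\frac{e^{\sqrt n/8}}{12}\log\frac1{2\tau}.$$

*In both cases the data and starting point do not depend on $\tau$, $\Delta_0\le2$, and the maximal violating pair is always unique.*

**Proof:** For part 1, write $m=2n+2+k$ with $k\in\{3,4\}$, and put $\varepsilon=\sigma(-M)\in[e^{-M}/2,e^{-M}]$. The function $R(\pi)=\pi\log((1-\pi)/\pi)$ has maximum $\omega$, attained at $\pi_+=\sigma(-1-\omega)<1/4$. It satisfies $R'\ge-2$ on $(0,1/2]$.

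Set $\pi_-=\pi_++k\varepsilon/n$, which is below $1/2$ for large $M$. Set $\beta_\pm=\log((1-\pi_\pm)/\pi_\pm)\in(0,2)$, and define $V>0$ by

$$V^2=nR(\pi_+)+nR(\pi_-)+k\varepsilon M\ge2n\omega+k\varepsilon(M-2)\ge\omega(m-6).$$

Take the following examples and values of $p$.

| Number | Input | Label | $p$ |
|---|---|---|---|
| $n$ | $\beta_+/V$ | $+1$ | $\pi_+$ |
| $n$ | $-\beta_-/V$ | $-1$ | $1-\pi_-$ |
| $k$ | $M/V$ | $+1$ | $\varepsilon$ |
| $2$ | $0$ | one of each | $1/2$ |

The choice of $\pi_-$ makes $p$ feasible, and the choice of $V$ gives $v=V$. All $H_l$ then vanish, so $p=p^*$. Moreover $\kappa\le(M+2)^2/V^2$. Thus $(1+\kappa)^2\varepsilon\le c_0$ for large $M$, uniformly in $m$, and Lemma 6 applies.

For part 2, let $n\ge9$ and $a=n^{-1/2}$. Place $n$ positive examples at $a$, three at $1$ and one at $0$. Place negative examples at the mirror images. By uniqueness, the solution is symmetric. So $b=0$, both examples at $0$ have $p^*=1/2$, and the decision function is

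$$F(x)=n\pi J(x,a)+3\varepsilon J(x,1),\qquad\pi=\sigma(-F(a)),\quad\varepsilon=\sigma(-F(1)),$$

where $J(x,u)=K(x,u)-K(x,-u)$. For $x,u\ge0$,

$$2xu\,e^{-(x^2+u^2)/2}\le J(x,u)\le2xu .$$

Hence $\pi,\varepsilon\le1/2$ and $F(a)\le1+3a\le2$. This gives $\pi\ge\sigma(-2)$, and so

$$F(1)\ge2\sigma(-2)e^{-5/9}\sqrt n\ge\sqrt n/8 .$$

Thus $\varepsilon\le e^{-\sqrt n/8}$. Since $\kappa\le2$, Lemma 6 applies for large $n$. □

We can now state (1.3) precisely. Let $\Gamma^*(m,\kappa,\theta)$ be the supremum of $\Gamma$ over all runs with $\theta_r\equiv\theta$, on problems with $m$ examples and parameter (1.2) at most $\kappa$.

**Corollary 2.** *Fix $\kappa>0$. As $m\to\infty$, uniformly in $0\le\theta\le e^{-M_0}/10$,*

$$\log\Gamma^*(m,\kappa,\theta)=\min\bigl\{\log(1/\theta),\ \sqrt{\omega\kappa m}\bigr\}+O(\log m),$$

*where $\log(1/0)=\infty$. In particular, the constant $\omega$ in Theorem 1 is optimal for exact SMO under every tie-breaking rule.*

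**Proof:** The upper bound follows from Theorems 1 and 2. For the lower bound, apply Theorem 3 with

$$M=\min\bigl\{\log(1/(10\theta)),\ \sqrt{\omega\kappa(m-6)}-2\bigr\}.\qquad\square$$

Finally, we show that the order $\kappa m^2$ in Corollary 1 cannot be lowered by another choice of residuals.

**Theorem 4.** *There are absolute constants $c,\kappa_0>0$ with the following property. For every $m$ divisible by 8 and every $\kappa\ge\kappa_0$, there is a training set with these parameters, and a starting point, from which every run needs at least $c\kappa m^2$ iterations to reach $\Delta_r\le\Delta_0/120$.*

**Proof:** Let $m=8n$ and $a=n^{-1/2}$. Let $h$ exceed a sufficiently large absolute constant, and put $W=h\sqrt n$. Use the linear kernel in the plane, with $n$ copies of each of the eight points

$$(-h,\pm a),\qquad(0,\pm a),\qquad(h,\pm a),\qquad(240h,\pm h).$$

The label is the sign of the second coordinate. Call the last two groups *light* and the others *heavy*. A heavy point is *central* if its first coordinate is zero, and *outer* otherwise. The parameter $\kappa$ is continuous in $h$ and lies between $(241h)^2$ and $(242h)^2$, so every large value occurs.

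*The solution and the start.* The optimality conditions hold with $b=0$ and $v^*=(0,u/a)$, where $u>0$ solves

$$u=6\sigma(-u)+2W\sigma(-uW).$$

The last term lies in $(0,2\omega/u]$, which implies $1<u<2$. Hence $q_k^*>1/10$ for heavy indices and $q_k^*<e^{-W}$ for light ones.

Obtain $p^0$ from $p^*$ by adding $\delta$ to each outer coordinate and subtracting $2\delta$ from each central one. This preserves the constraint and $v$. For small $\delta>0$ we get $\Delta_0\le30\delta$, and Lemma 1 gives $D_0\le225n\delta^2$. By Lemma 3, every run stays within $(30m+2)\delta$ of $p^*$ in each coordinate. Choose $\delta$ so small that the above bounds on $q_k$ hold throughout this neighborhood.

*Counting steps.* Call a step *light* if it involves a light index. Call any other step *short* if its two points have the same first coordinate, and *long* otherwise.

Let $S_r=\sum_{k\text{ outer}}(p_k^r-p_k^*)$, and let $N$ be the first iteration with $\Delta_N\le\Delta_0/120$. Then $S_0=4n\delta$, whereas $|S_N|\le T_N\le m\Delta_N\le2n\delta$. Short steps do not change $S$. So, before iteration $N$, either the light steps or the long steps have total length at least $n\delta$.

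We have $-\psi'\ge e^W$ on light steps and $-\psi'\ge h^2$ on long steps. By Lemma 2,

$$\sum_{\rm light}t_r^2\le450\,n\delta^2e^{-W},\qquad\sum_{\rm long}t_r^2\le450\,n\delta^2/h^2 .$$

By the Cauchy–Schwarz inequality, there are at least $ne^W/450\ge n^2h^2/450$ light steps or at least $nh^2/450$ long steps before iteration $N$. In the first case we are done. In the second, it suffices to show that successive long steps are at least $n/2$ iterations apart, since then $N\ge(n/2)(nh^2/450-1)$.

*Separation of long steps.* Suppose that successive long steps occur at $r<r'$ with $r'-r<n/2$, and write $\Delta=\Delta_r$. On step $r$ we have $h^2\le-\psi'\le4h^2+4a^2+20\le5h^2$. Thus

$$\Delta/(20h^2)\le t_r\le\Delta/h^2.\tag{6.5}$$

By Lemma 2 and (4.3), the light steps between $r$ and $r'$ have total length $\ell\le ne^{-W}(1+\kappa m)\Delta$. Since $(\kappa+10)n(1+\kappa m)=O(W^4)$ and $W\ge h$, large $h$ ensures

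$$(\kappa+10)\ell\le\Delta.\tag{6.6}$$

Let $R_\nu$ be the length of the range of the $H_k^\nu$ over heavy indices. It equals $\Delta_\nu$ whenever step $\nu$ is long or short. We bound its growth using Lemma 2, with the $d_k$ restricted to heavy indices.

- The long step gives $R_{r+1}\le\Delta+(4h^2+4a^2)t_r\le6\Delta$.
- A short step has $t_\nu\le R_\nu/8$. It increases $R$ by at most $4a^2t_\nu\le R_\nu/(2n)$.
- A light step changes at most one heavy $s_k$. It increases $R$ by at most $(\kappa+10)t_\nu$.

Together with (6.6), these give $\Delta_{r'}=R_{r'}\le7e^{1/4}\Delta<9\Delta$.

Steps $r,\dots,r'-1$ involve fewer than $n$ indices. So we can choose untouched indices $k_\pm$ in the two light groups and $l_\pm$ in the two central groups. During these steps,

$$U=\tfrac12\bigl(H_{k_+}+H_{k_-}-H_{l_+}-H_{l_-}\bigr)=240h\,v_1+\text{constant},$$

where $v_1$ is the first coordinate of $v$. By (6.5), the long step changes $U$ by at least $240h^2t_r\ge12\Delta$ in absolute value. Short steps do not change $U$, and the light steps change it by at most $\kappa\ell\le\Delta$. Thus $|U_{r'}-U_r|\ge11\Delta$.

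On the other hand, $|U_\nu|\le\Delta_\nu$, so $|U_{r'}-U_r|<10\Delta$. This contradiction completes the proof. □

## 7. Conclusion

Exact SMO for kLOGREG converges linearly from every starting point, but its worst-case cost per digit is exponential in $\sqrt{\kappa m}$. The step (5.1) reduces this cost to $O(m+\kappa m^2)$ without changing the selection rule. Theorem 4 shows that this order is optimal among the steps (4.2) for the maximal violating pair. It does not apply to other selection rules, which can have a better dependence on $m$.

The exponential behavior requires the threshold $b$. For Gaussian process classification, Keerthi et al. (2005, Section 7) propose dropping the equality constraint and minimizing exactly over the single most violating variable. Our argument gives a polynomial bound for that method as it stands.

Redefine $\Delta=\max_k|H_k|$ and $\kappa=\max_k\|z_k\|^2$, and let $t_r$ be the absolute change in the chosen variable. Part 1 of Lemma 2 and the bound $\Delta_{r+1}\le\Delta_r+\kappa t_r$ still hold. The proofs of Lemmas 1 and 3, with $c=0$, give $D_r\le m\min\{\Delta_r^2/8,\Delta_r\}$ and $T_r\le3m\Delta_r/2$.

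Among iterations $r,\dots,r+m$, some index is chosen for a second time, say at iteration $\nu$. Its $H_k$ was zero after the previous update, so $\Delta_\nu\le\kappa(T_r-T_\nu)$. Hence $\Psi_{r+m}\le\Psi_\nu\le\Psi_r-\Delta_r$. As in Theorem 2, the violation is halved within $2m(1+3\kappa m)$ iterations.

Theorem 3 uses specially chosen starting points, while Example 1 uses the standard start with a particular tie-breaking rule. Whether some tie-breaking rule makes exact SMO polynomial from the standard start remains open.
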